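\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cls}{\,\#\,}

\begin{document}
\title{An Exact Gain--Phase Theorem for Feedback Loops of Several Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what frequency-wise bounds on gains and phases imply for a feedback loop of any number of stable linear time-invariant systems of a common size $n\geq2$. First, we find in closed form the smallest matrix ball with a given scalar center that contains all matrices obeying a gain bound and a phase bound. Next, we show that the loop is stable if, at each frequency, some product of the corresponding planar disks misses $-1$. For continuous and strictly feasible bounds, this condition is also necessary for uniform robust stability. For two components described by their bounds, it is the small gain or small phase alternative of Zhao, Chen and Qiu. For $m\geq3$ such components, a loop phase $\theta<\pi$ raises the admissible loop gain above one, but only to a finite limit. The limit is $(\cos(\theta/m)/\cos(\pi/m))^m$ when no phase spread exceeds $\theta/m$. Finally, for two components with small loop phase and spreads below $\pi$, we show that the worst-case sensitivity grows as the square root of the loop gain.
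\end{abstract}

\section{Introduction}
In a single-input single-output loop, gains multiply and phases add, so the number of components plays no role in a stability test. For multiple-input multiple-output (MIMO) systems, gains remain submultiplicative. The phases defined through the numerical range \cite{Wang,Chen}, however, bound the arguments of the eigenvalues of a product of only two factors. For two systems, Zhao, Chen and Qiu \cite[Theorems~1 and~2]{ZCQ} combined the two notions: the loop is stable if at each frequency the loop gain is below one or the loop phase is below $\pi$. Their small vase theorem \cite[Theorem~3]{ZCQ} adds necessity for uncertainty that obeys a gain bound \emph{or} a phase bound of spread $\pi$. They asked for the exact condition when both bounds hold, that is, for fan-shaped uncertainty.

A loop often has more than two components, such as an actuator, a process, a sensor and a controller, each known through its own bounds. The two-component test is then false. For example, let $E_1,E_2,E_3$ project the plane orthogonally onto three lines at mutual angles $\pi/3$. Their phases are zero, yet $I+8E_3E_2E_1$ is singular. The question becomes how much gain a given amount of phase information can buy.

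We answer this question for stable systems of size $n\geq2$. Our main result, Theorem~\ref{thm:system}, concerns a cascade of any number of components with fan-shaped uncertainty, in feedback with an arbitrary stable system. It gives a stability test in terms of a product of planar disks, whose radii are computed in Theorem~\ref{thm:radius}. For continuous and strictly feasible bounds, the test is necessary for uniform robust stability, and under unity feedback the same disks give the exact worst-case sensitivity. We then make the trade-off between gain and phase explicit for equal or small phase spreads. For two components with spreads below $\pi$, we add a sensitivity bound of optimal order to the stability conclusion of \cite{ZCQ}. Poles on the imaginary axis, which \cite{ZCQ} allows in one of its two components, are not covered by our stability theorem.

Several earlier studies are close to this one. Joint gain and phase uncertainty was considered in \cite{Tits}. For a single fan, Liang, Zhao and Qiu \cite{Liang} settled the matrix problem at spread $\pi$. For smaller spreads they gave inner and outer estimates of the relevant union of Davis--Wielandt (DW) shells. Shell separation for two components is developed further in \cite{Phantom}. For longer loops, Ponomarev \cite{Ponomarev} obtains sufficient conditions from additional data, namely Crawford numbers. The cyclic small phase theorem \cite{Cyclic} uses a different, segmental, phase. Yang, Chen and Qiu \cite{Yang} give necessary and sufficient conditions for cyclic loops in terms of rotated scaled relative graphs (SRGs). The sufficiency of a disk-product test follows from the SRG product rule \cite{Ryu,Chaffey,Yang}, and the secant condition \cite{Sontag} is an instance of it. What is new here, to our knowledge, is the formula for the radii, the proof that disks lose nothing for the phases used in \cite{ZCQ}, and the resulting sharp constants.

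Section~\ref{sec:pre} fixes notation and recalls the tools. Section~\ref{sec:main} treats one fan, products of fans, and systems, in that order. Section~\ref{sec:trade} computes the admissible loop gain, and Section~\ref{sec:sens} deals with sensitivity.

\section{Preliminary}\label{sec:pre}
\subsection{Fans of Matrices}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bar\sigma$ and $\underline\sigma$ for the extreme singular values, and $\Re A=(A+A^*)/2$. The numerical range is $\W(A)=\{x^*Ax:\|x\|=1\}$. The closed disk with center $w$ and radius $R$ is $\DD(w,R)$. Subsets of $\CC$ are multiplied elementwise.

A \emph{phase bound} is a pair of real numbers $(\alpha,\beta)$ whose \emph{spread} $\beta-\alpha$ lies in $[0,\pi]\cup\{2\pi\}$. It defines the closed convex cone
$$\Sigma(\alpha,\beta):=\{re^{j\varphi}:~r\geq0,~\alpha\leq\varphi\leq\beta\}.$$
Spread $2\pi$ means that no phase information is given. For $\gamma>0$, define the \emph{fan}
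$$\F_n(\gamma,\alpha,\beta):=\{A\in\CC^{n\times n}:~\|A\|\leq\gamma,~\W(A)\subset\Sigma(\alpha,\beta)\}.$$
For spreads up to $\pi$, it consists of the semi-sectorial matrices with gain at most $\gamma$ and phases in $[\alpha,\beta]$. A fan is compact and convex and contains $0$. Fans with the same bounds, taken over all sizes, are closed under direct sums and under $A\mapsto V^*AV$ for rectangular $V$ with $\|V\|\leq1$.

If $\beta-\alpha<\pi$ and $\W(A)\subset\Sigma(\alpha,\beta)$, then
\begin{equation}\label{eq:dec}
A=e^{j\alpha}X_1+e^{j\beta}X_2\quad\text{with}\quad X_1,X_2\geq0.
\end{equation}
For $\alpha<\beta$ this is seen by using $e^{j\alpha},e^{j\beta}$ as a real basis of $\CC$, and for $\alpha=\beta$ one takes $X_2=0$. In particular, $x^*Ax=0$ implies $Ax=0$ for such $A$.

\subsection{Feedback Stability}
Let $\RH$ denote the proper stable real-rational functions. For $P,C\in\RH^{n\times n}$, the negative feedback system $P\cls C$ is stable if and only if $(I+CP)^{-1}\in\RH^{n\times n}$. When $P=P_m\cdots P_1$ has stable factors, this is the internal stability of the whole loop.

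\subsection{Products of Disks}
The following is a form of the SRG product rule \cite{Ryu}, \cite[Theorem~3]{Yang}. We include its short proof.

\begin{lemma}\label{lem:disks}
Let $x_0,\dots,x_l\in\CC^n$ be nonzero, with $x_l=-x_0$ and $\|x_k-w_kx_{k-1}\|\leq R_k\|x_{k-1}\|$ for $k=1,\dots,l$. Then $-1\in\prod_{k=1}^l\DD(w_k,R_k)$.
\end{lemma}
\begin{proof}
Write $w_k=|w_k|e^{j\chi_k}$ and $r_k=\|x_k\|/\|x_{k-1}\|$. Let $\vartheta_k\in[0,\pi]$ be the angle between $e^{j\chi_k}x_{k-1}$ and $x_k$ for the real inner product $\Re x^*y$. The hypothesis reads $r_k^2-2|w_k|r_k\cos\vartheta_k+|w_k|^2\leq R_k^2$. Hence $r_ke^{j(\chi_k+\vartheta)}\in\DD(w_k,R_k)$ whenever $|\vartheta|\leq\vartheta_k$. The angle between $e^{j\sum\chi_k}x_0$ and $-x_0$ is $\dist(\sum\chi_k,\pi+2\pi\mathbb Z)$. By the triangle inequality for angles, it is at most $\sum\vartheta_k$. As $\prod r_k=1$, points of these arcs can be chosen with product $-1$.
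\end{proof}

\section{Feedback Stability of Cascades with Gain and Phase Bounds}\label{sec:main}
We first enclose a fan in matrix balls. We then show that these balls decide the invertibility problem for products, and finally pass to systems.

\subsection{The Enclosing Radius of a Fan}
For $n\geq2$ and $w\in\CC$, define the \emph{enclosing radius}
$$R(w):=\max\{\|A-wI\|:~A\in\F_n(\gamma,\alpha,\beta)\}.$$
We may scale $A$ and $w$ by a common complex factor, shift $\alpha$ and $\beta$ by a common multiple of $2\pi$, and take adjoints. It therefore suffices to compute $R(w)$ when
\begin{equation}\label{eq:normal}
\gamma=1,\qquad w\geq0,\qquad 0\leq\alpha+\beta\leq2\pi.
\end{equation}
If moreover $\beta<\pi/2$, then $|\alpha|\leq\beta$, and for $t\in[0,1]$ we put
\begin{equation}\label{eq:nu}
\begin{aligned}
\kappa(t)&:=\max\{0,\,-(1+t^2)\sin\alpha-2t\sin\beta\},\\
\nu(t)&:=\frac{1}{2\cos\beta}\sqrt{(1-t^2)^2+\frac{\kappa(t)^2}{\cos^2\alpha}}.
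\end{aligned}
\end{equation}
The function $\kappa$ is nonincreasing with $\kappa(1)=0$. Thus $\nu$ is continuous and strictly decreasing, with $\nu(1)=0$.

\begin{theorem}[Enclosing Radius]\label{thm:radius}
Let $n\geq2$ and assume \eqref{eq:normal}.
\begin{itemize}
\item[(a)] If $\beta\geq\pi/2$, then $R(w)^2=w^2+1-2w\cos(\min\{\beta,\pi\})$.
\item[(b)] If $\beta<\pi/2$, then $R(\nu(t))^2=\nu(t)^2+t^2$ for $t\in[0,1]$, and $R(w)=w$ for $w\geq\nu(0)$. In particular, every $A\in\F_n(1,\alpha,\beta)$ satisfies
\begin{equation}\label{eq:sharp}
A^*A\leq t^2I+2\nu(t)\Re A,\qquad t\in[0,1].
\end{equation}
\end{itemize}
\end{theorem}

The upper bound in (b) rests on the next lemma.

\begin{lemma}\label{lem:key}
Let $-\pi/2<\alpha\leq\beta<\pi/2$ and $\W(A)\subset\Sigma(\alpha,\beta)$. Let $w,t,g>0$ and $\varrho=\sqrt{w^2+t^2}$. If $\|(A-wI)x\|=\varrho$ for some unit vector $x$, and
\begin{equation}\label{eq:g}
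g^2+t^2\leq2g(\varrho\cos\alpha\cos\beta-t\sin\alpha\sin\beta),
\end{equation}
then $\|A\|\geq g$.
\end{lemma}
\begin{proof}
Write $Ax=wx+\varrho v$ with $\|v\|=1$, and set
$$a=\sqrt{\varrho+t}\,x+\sqrt{\varrho-t}\,v,\qquad b=\sqrt{\varrho-t}\,x+\sqrt{\varrho+t}\,v.$$
Then $\|a\|^2=\|b\|^2=2\varrho+2w\Re v^*x=2\Re v^*Ax$, which is positive because $\varrho>w$. Let
$$Y=\begin{bmatrix}x&v\end{bmatrix}^*A\begin{bmatrix}x&v\end{bmatrix},\qquad
M=e^{-j(\alpha+\beta)}\begin{bmatrix}w&\varrho+t\\ \varrho-t&w\end{bmatrix}-\begin{bmatrix}0&2g\\0&0\end{bmatrix}.$$
Expanding $b^*Aa$ gives
$$\Re\tr(MY)=\Re\big(e^{-j(\alpha+\beta)}b^*Aa\big)-g\|a\|\|b\|.$$
So it suffices to prove $\Re\tr(MY)\geq0$. By \eqref{eq:dec} applied to $Y$, this holds if $\Re(e^{j\alpha}M)$ and $\Re(e^{j\beta}M)$ are positive semidefinite.

Both diagonal entries of $\Re(e^{j\alpha}M)$ equal $w\cos\beta>0$, and its upper right entry is $\varrho\cos\beta-jt\sin\beta-ge^{j\alpha}$. Its determinant is therefore
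$$2g(\varrho\cos\alpha\cos\beta-t\sin\alpha\sin\beta)-g^2-t^2\geq0.$$
Exchanging $\alpha$ and $\beta$ gives the same conclusion for $\Re(e^{j\beta}M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
We have
\begin{equation}\label{eq:mu}
R(w)^2-w^2=\max\{\|Ax\|^2-2w\Re x^*Ax:~A\in\F_n(1,\alpha,\beta),~\|x\|=1\}.
\end{equation}
In (a), let $\beta'=\min\{\beta,\pi\}$, which lies in $[\alpha,\beta]$. Every point of the scalar fan has real part at least $\cos\beta'$. Hence the maximum is at most $1-2w\cos\beta'$, and $A=e^{j\beta'}I$ attains this value.

In (b), the function \eqref{eq:mu} is continuous, nonnegative and nonincreasing in $w$. It suffices to show that it equals $t^2$ at $w=\nu(t)$ for $0<t<1$. Fix such a $t$. We use the identities
\begin{equation}\label{eq:id}
\begin{aligned}
&(1+t^2+2t\sin\alpha\sin\beta)^2-4t^2\cos^2\alpha\cos^2\beta\\
&\qquad=(1-t^2)^2\cos^2\alpha+\big((1+t^2)\sin\alpha+2t\sin\beta\big)^2\\
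&\qquad=|1+te^{j(\beta-\alpha)}|^2\,|1-te^{j(\alpha+\beta)}|^2.
\end{aligned}
\end{equation}

\emph{Upper bound.} If $(1+t^2)\sin\alpha+2t\sin\beta>0$, lower $\alpha$ to the point of $[-\beta,0]$ at which this expression vanishes. This enlarges the fan and does not change $\nu(t)$. By \eqref{eq:id}, we may thus assume
$$\sqrt{\nu(t)^2+t^2}=\frac{1+t^2+2t\sin\alpha\sin\beta}{2\cos\alpha\cos\beta}.$$
Suppose that $\|Ax\|^2>t^2+2\nu(t)\Re x^*Ax$ for some $A$ in the fan and some unit $x$. Then $Ax\neq0$, so $\Re x^*Ax>0$ by \eqref{eq:dec}. Hence some $w>\nu(t)$ satisfies $\|Ax\|^2=t^2+2w\Re x^*Ax$, that is, $\|(A-wI)x\|^2=w^2+t^2$. For this $w$, inequality \eqref{eq:g} is strict at $g=1$, so it holds for some $g>1$. Lemma~\ref{lem:key} now contradicts $\|A\|\leq1$.

\emph{Attainment.} If $\kappa(t)=0$, take $A=e^{j\beta}I$. Otherwise $\alpha<0<\beta$. Put $\phi=(\alpha+\beta)/2\geq0$, $\delta=(\beta-\alpha)/2>0$ and
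$$\tau=|1+te^{2j\delta}|,\qquad\tau'=|1-te^{2j\phi}|,\qquad T=\frac{\tau}{\tau'}(e^{j\phi}-te^{-j\phi}).$$
Then $|T|=\tau$, and $T=p_1e^{j\delta}+p_2e^{-j\delta}$ for the real numbers $p_1,p_2$ given by
$$p_1+p_2=\frac{\tau(1-t)\cos\phi}{\tau'\cos\delta}>0,\qquad p_1-p_2=\frac{\tau(1+t)\sin\phi}{\tau'\sin\delta}.$$
From $\tau^2=(1+t)^2-4t\sin^2\delta$ and $\tau'^2=(1-t)^2+4t\sin^2\phi$ we get
$$\tau'^2(1-t)^2\sin^2\delta-\tau^2(1+t)^2\sin^2\phi=(1-t)^4\sin^2\delta\cos^2\phi-(1+t)^4\sin^2\phi\cos^2\delta.$$
This is positive, since $(1-t)^2\sin\delta\cos\phi-(1+t)^2\sin\phi\cos\delta=\kappa(t)>0$. Thus $|p_1-p_2|<1-t$. Together with
$$(p_1-p_2)^2+4p_1p_2\cos^2\delta=|T|^2=(1-t)^2+4t\cos^2\delta,$$
this gives $p_1p_2>t$. So there are $b_1,b_2\in\mathbb R^2$ with $\|b_i\|^2=p_i$ and $(\det[b_1~b_2])^2=t$. Define
$$A=e^{j\beta}b_1b_1^T+e^{j\alpha}b_2b_2^T.$$
Then $\tr A=e^{j\phi}T$, $\det A=te^{2j\phi}$ and $\tr A^*A=|T|^2-2t\cos2\delta=1+t^2$. The singular values of $A$ are therefore $1$ and $t$, and $A\in\F_2(1,\alpha,\beta)$. For $w=\nu(t)$ and $\varrho^2=w^2+t^2$,
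\begin{align*}
&\det\big(\varrho^2I-(A-wI)^*(A-wI)\big)\\
&\quad=\varrho^4-\varrho^2\big(1+t^2+2w^2-2w\Re(e^{j\phi}T)\big)+|te^{j\phi}-wT+w^2e^{-j\phi}|^2\\
&\quad=2tw\,(2w\cos\alpha\cos\beta-\tau\tau').
\end{align*}
The last expression vanishes by \eqref{eq:nu} and \eqref{eq:id}. Hence $\|A-wI\|\geq\varrho$. For $n>2$, pad $A$ with zeros.
\end{proof}

For $t=0$ and $\alpha=-\beta$, inequality \eqref{eq:sharp} becomes $A^*A\leq\sec^2\beta\,\Re A$, which is \cite[Lemma~8]{Liang}. In view of \eqref{eq:mu}, the theorem lists all nonvertical planes that support the union of the DW shells of a fan from above.

\subsection{Products of Matrices from Fans}
Fix $m\geq1$ fans $\F_n^k=\F_n(\gamma_k,\alpha_k,\beta_k)$, $k=1,\dots,m$, with enclosing radii $R_k$. Let $G(u,y)=[u~y]^*[u~y]$ be the Gram matrix of two vectors. Define
\begin{align*}
\K^k&:=\{G(u,Au):~N\geq1,~u\in\CC^N,~A\in\F_N^k\},\\
\K&:=\{G(u,A_m\cdots A_1u):~N\geq1,~u\in\CC^N,~A_k\in\F_N^k\}.
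\end{align*}
These are homogeneous versions of unions of DW shells. Taking direct sums shows that they are convex cones. The next lemma says that two dimensions already produce all their elements.

\begin{lemma}\label{lem:plane}
Let $n\geq2$ and $u,y\in\CC^n$. If $G(u,y)\in\K$, then $y=A_m\cdots A_1u$ for some $A_k\in\F_n^k$.
\end{lemma}
\begin{proof}
Let $G(u,y)=G(\tilde u,\tilde y)$, where $\tilde y=\tilde A_m\cdots\tilde A_1\tilde u$ and $\tilde A_k\in\F_N^k$. For $m=1$, let $V$ be the partial isometry with initial space $\operatorname{span}\{u,y\}$ such that $Vu=\tilde u$ and $Vy=\tilde y$. Then $A_1=V^*\tilde A_1V$ works.

For $m>1$, put $\tilde x=\tilde A_{m-1}\cdots\tilde A_1\tilde u$, and let $X$ be the Gram matrix of $(\tilde u,\tilde x,\tilde y)$. We construct a singular matrix $X'\geq0$ that differs from $X$ only in the entries $(2,3)$ and $(3,2)$, and whose trailing $2\times2$ block lies in $\K^m$. If $X$ is singular, take $X'=X$. Otherwise, the scalar $z=e^{j\beta_m}\|\tilde y\|/\|\tilde x\|$ belongs to $\F_1^m$. The matrix $G(\tilde x,z\tilde x)\in\K^m$ is singular and has the same diagonal as $G(\tilde x,\tilde y)$. Move the trailing block of $X$ along the segment from $G(\tilde x,\tilde y)$ to $G(\tilde x,z\tilde x)$, which lies in $\K^m$. The final matrix is not positive definite. Take for $X'$ the first matrix on this path that is not.

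Since $X'$ has rank at most two, it is the Gram matrix of three vectors in $\CC^n$. After a unitary transformation, these are $(u,x,y)$ for some $x$. Now $G(u,x)=G(\tilde u,\tilde x)$ and $G(x,y)\in\K^m$. Induction on $m$ and the case $m=1$ finish the proof.
\end{proof}

In particular, $\K^k=\{G(u,Au):u\in\CC^2,\,A\in\F_2^k\}$, so $\K^k$ is closed. For a given $C\in\CC^{n\times n}$, put $R_0(w)=\|C-wI\|$. For $k=0,\dots,m$, write
$$\DD_k(w):=\DD(w,R_k(w)).$$
Note that $0\in\DD_k(w)$ for $k\geq1$.

\begin{theorem}[Disk Product Test for Matrices]\label{thm:matrix}
Let $n\geq2$, $m\geq1$ and $C\in\CC^{n\times n}$.
\begin{itemize}
\item[(a)] The matrix $I+CA_m\cdots A_1$ is invertible for all $A_k\in\F_n^k$ if and only if there exist $w_0,\dots,w_m\in\CC$ such that
\begin{equation}\label{eq:test}
-1\notin\DD_0(w_0)\,\DD_1(w_1)\cdots\DD_m(w_m).
\end{equation}
\item[(b)] The minimum of $\underline\sigma(I+A_m\cdots A_1)$ over all $A_k\in\F_n^k$ equals
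\begin{equation}\label{eq:d}
d:=\sup_{w_1,\dots,w_m}\dist\big(-1,\DD_1(w_1)\cdots\DD_m(w_m)\big).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
For a real linear functional $q$ on the Hermitian $2\times2$ matrices, we write $q(u,y)$ for $q(G(u,y))$.

\emph{Step 1: separation.} Let $\mathcal L$ be a closed convex cone of positive semidefinite $2\times2$ matrices with $\mathcal L\cap\K=\{0\}$. We claim that there are $w_1,\dots,w_m$ and a functional $q_0$ such that
\begin{equation}\label{eq:sep}
q_0>0\text{ on }\mathcal L\setminus\{0\},\qquad q_0(1,z)<0\text{ for all }z\in\Pi:=\DD_1(w_1)\cdots\DD_m(w_m).
\end{equation}
Consider $\mathcal X=\mathcal L\times\K^1\times\cdots\times\K^m$ and
$$\mathcal Y=\big\{\big(G(x_0,x_m),G(x_0,x_1),\dots,G(x_{m-1},x_m)\big):~x_0,\dots,x_m\in\CC^{m+1}\big\}.$$
The set $\mathcal Y$ is the image of the positive semidefinite cone of order $m+1$ under a linear map that vanishes on this cone only at $0$. So both sets are closed convex cones. For a common element, the one-factor case of Lemma~\ref{lem:plane} gives $x_k=A_kx_{k-1}$ with $A_k\in\F_{m+1}^k$. Then $G(x_0,x_m)\in\mathcal L\cap\K$, so $x_0=0$ and all $x_k$ vanish.

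The sections of $\mathcal X$ and $\mathcal Y$ with total trace one are thus disjoint compact convex sets. Separating them strictly yields functionals $q_0,\dots,q_m$ whose sum is positive on $\mathcal X\setminus\{0\}$ and negative on $\mathcal Y\setminus\{0\}$. Hence $q_0>0$ on $\mathcal L\setminus\{0\}$, $q_k>0$ on $\K^k\setminus\{0\}$, and
\begin{equation}\label{eq:sum}
q_0(\xi_0,\xi_m)+\sum_{k=1}^mq_k(\xi_{k-1},\xi_k)<0\quad\text{for all nonzero }\xi\in\CC^{m+1}.
\end{equation}

For each $k\geq1$, we now find $w_k$ such that $q_k(1,z)\geq0$ on $\DD_k(w_k)$. Let $b$ be the coefficient of $\|y\|^2$ in $q_k(u,y)$. If $b<0$, completing the square gives
$$q_k(u,y)=|b|\big(\lambda\|u\|^2-\|y-w_ku\|^2\big)$$
for some $w_k\in\CC$ and $\lambda\in\mathbb R$. Positivity on $\K^k$ gives $\lambda>R_k(w_k)^2$, as needed.

If $b\geq0$, the set $E=\{z:q_k(1,z)\leq0\}$ is closed, convex and disjoint from $\F_1^k$. Choose $\chi$ and $c<c'$ such that $\Re(e^{-j\chi}z)$ is at most $c$ on $E$ and at least $c'$ on $\F_1^k$. For $s>0$ we have $R_k(se^{j\chi})^2\leq s^2-2sc'+\gamma_k^2$. So $s-R_k(se^{j\chi})>c$ for large $s$, and then $\DD_k(se^{j\chi})$ misses $E$.

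Given $z_k\in\DD_k(w_k)$, apply \eqref{eq:sum} with $\xi_0=1$ and $\xi_k=z_k\xi_{k-1}$. This proves \eqref{eq:sep}.

\emph{Step 2: proof of (a).} If $(I+CA_m\cdots A_1)x_0=0$ with $x_0\neq0$, put $x_k=A_kx_{k-1}$ and $x_{m+1}=Cx_m=-x_0$. These vectors are nonzero, so Lemma~\ref{lem:disks} rules out \eqref{eq:test}.

Conversely, assume invertibility for all $A_k$. For Hermitian $X\in\CC^{n\times n}$ let
$$\Phi(X)=\begin{bmatrix}\tr C^*CX&-\tr C^*X\\-\tr CX&\tr X\end{bmatrix},$$
so that $\Phi(yy^*)=G(-Cy,y)$. The set $\mathcal L=\{\Phi(X):X\geq0\}$ is a closed convex cone. Suppose that $\mathcal L\cap\K\neq\{0\}$, and choose a nonzero $X\geq0$ of least rank $r$ with $\Phi(X)\in\K$. Let $\mathcal H$ be the $r^2$-dimensional space of Hermitian matrices with range inside that of $X$.

The map $\Phi$ is injective on $\mathcal H$. Indeed, a nonzero $Z$ in its kernel has trace zero, so some $X+sZ$ would be nonzero, positive semidefinite and of lower rank. Hence $r\leq2$. If $r=2$, then $\Phi$ maps $\mathcal H$ isomorphically onto the Hermitian $2\times2$ matrices. The image of the positive semidefinite elements of rank two is then open, so it contains only positive definite matrices. The segment from $\Phi(X)$ to $\operatorname{diag}(1,0)$ lies in $\K\setminus\{0\}$ and leaves this image. It meets the boundary at the image of a positive semidefinite matrix of rank one, contrary to the choice of $X$.

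So $X=yy^*$ with $y\neq0$. By Lemma~\ref{lem:plane}, $y=A_m\cdots A_1u$ for $u=-Cy$ and some $A_k\in\F_n^k$. Then $u\neq0$ and $(I+CA_m\cdots A_1)u=0$, a contradiction.

Step 1 therefore applies. As $0\in\Pi$, we have $q_0(1,0)<0$. Completing the square gives
$$q_0(u,y)=p_0\big(\lambda\|y\|^2-\|u+w_0y\|^2\big)\quad\text{with}\quad p_0>0.$$
Positivity on $\mathcal L$ gives $\lambda>R_0(w_0)^2$. For $z\in\Pi$ and $z_0\in\DD_0(w_0)$, it follows from \eqref{eq:sep} that $|1+w_0z|>|z_0-w_0||z|$. Hence $z_0z\neq-1$.

\emph{Step 3: proof of (b).} Call the minimum $d_*$. Both $d$ and $d_*$ lie in $[0,1]$. If $0\leq c<d_*$, Lemma~\ref{lem:plane} shows that Step 1 applies to
$$\mathcal L=\{G\geq0:~G_{11}+2\Re G_{12}+G_{22}\leq c^2G_{11}\}.$$
By \eqref{eq:sep}, $G(1,z)\notin\mathcal L$ for $z\in\Pi$, which means $|1+z|>c$. Thus $d\geq d_*$.

For the reverse inequality we may assume $c:=d_*<1$. For vectors of any size,
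\begin{equation}\label{eq:inv}
\|u+y\|\leq c\|u\|\iff\Big\|u+\frac{y}{1-c^2}\Big\|\leq\frac{c\|y\|}{1-c^2}.
\end{equation}
Take $x_0\neq0$ and $x_k=A_kx_{k-1}$ with $\|x_0+x_m\|=c\|x_0\|$. All $x_k$ are nonzero. Apply Lemma~\ref{lem:disks} with $x_{m+1}=-x_0$ and any centers $w_1,\dots,w_m$. It gives $z\in\prod_{k=1}^m\DD_k(w_k)$ with $-1/z\in\DD\big(\frac1{1-c^2},\frac c{1-c^2}\big)$. The scalar case of \eqref{eq:inv} yields $|1+z|\leq c$. Thus $d\leq d_*$.
\end{proof}

For $m=1$, part (a) and Lemma~\ref{lem:disks} show that robust invertibility is equivalent to
$$(I+wC)^*(I+wC)>R_1(w)^2\,C^*C\quad\text{for some }w\in\CC.$$
With Theorem~\ref{thm:radius}, this is an explicit answer to the matrix question raised in \cite{ZCQ,Liang}.

For every $m$, the search for centers can be made convex. Indeed, \eqref{eq:test} is feasible if and only if the Hermitian form
$$p_0\big(|\xi_0+w_0\xi_m|^2-R_0(w_0)^2|\xi_m|^2\big)+\sum_{k=1}^mp_k\big(|\xi_k-w_k\xi_{k-1}|^2-R_k(w_k)^2|\xi_{k-1}|^2\big)$$
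is positive definite for some $w_k$ and $p_k>0$. Sufficiency follows by substituting $\xi_0=1$ and $\xi_k=z_k\xi_{k-1}$. Necessity follows from \eqref{eq:sum}, after applying the S-lemma to each $q_k$ and its disk and perturbing any zero weight. The form is concave in the variables $(p_k,p_kw_k)$, because $R_k(w)^2-|w|^2$ is a maximum of affine functions of $w$.

\subsection{A Frequency-wise Criterion with Necessity}
Suppose that fans $\F_n^k(\omega)=\F_n(\gamma_k(\omega),\alpha_k(\omega),\beta_k(\omega))$ are given for $\omega\in[0,\infty]$. Consider the set of cascades
$$\mathcal U:=\{P_m\cdots P_1:~P_k\in\RH^{n\times n},~P_k(j\omega)\in\F_n^k(\omega)\text{ for all }\omega\in[0,\infty]\}.$$
We call the bounds \emph{regular} if they are continuous on $[0,\infty]$ and strictly feasible. The latter means that for each $k$ there is a scalar $h_k\in\RH$ with $h_k(j\omega)$ in the interior of $\F_1^k(\omega)$ for all $\omega\in[0,\infty]$. For instance, let $h,h^{-1}\in\RH$. Any continuous positive gain bound, together with phase bounds $\angle h(j\omega)\pm\delta(\omega)$ for a continuous $\delta(\omega)\in(0,\pi/2]$, is regular.

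\begin{theorem}[Disk Product Theorem]\label{thm:system}
Let $n\geq2$, $m\geq1$ and $C\in\RH^{n\times n}$. Consider the condition
\begin{itemize}
\item[(D)] for each $\omega\in[0,\infty]$, there are centers for which \eqref{eq:test} holds with the matrix $C(j\omega)$ and the fans $\F_n^k(\omega)$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(a)] Condition (D) implies that $P\cls C$ is stable for all $P\in\mathcal U$.
\item[(b)] For regular bounds, (D) holds if and only if $P\cls C$ is stable for all $P\in\mathcal U$ and $\sup_{P\in\mathcal U}\|(I+CP)^{-1}\|_\infty<\infty$.
\item[(c)] For regular bounds and $C=I$, condition (D) implies
$$\sup_{P\in\mathcal U}\|(I+P)^{-1}\|_\infty=\max_{\omega\in[0,\infty]}\frac1{d(\omega)},$$
where $d(\omega)$ is the number \eqref{eq:d} for the fans $\F_n^k(\omega)$.
\end{itemize}
\end{theorem}
The property in (b) is uniform robust stability, a notion also used in converse theorems for integral quadratic constraints \cite{KhongKao}. As in other converse results \cite{Tits,Yang}, the proof interpolates a matrix at one frequency.

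\begin{proof}
(a) Fans are invariant under multiplication by $\tau\in[0,1]$. By Theorem~\ref{thm:matrix} and conjugate symmetry, $\det(I+\tau CP)$ has no zero on the extended imaginary axis for any such $\tau$. Its winding number is independent of $\tau$ and is zero at $\tau=0$. By the argument principle, $\det(I+CP)$ is invertible in $\RH$.

(b), (c) By continuity of the bounds, the set
$$\mathcal Z=\{(\omega,A_1,\dots,A_m):~\omega\in[0,\infty],~A_k\in\F_n^k(\omega)\}$$
is compact. We shall show that the tuples $(\omega,P_1(j\omega),\dots,P_m(j\omega))$ coming from admissible factors are dense in $\mathcal Z$. It then follows that
$$\inf_{P\in\mathcal U}\min_\omega\underline\sigma\big(I+C(j\omega)P(j\omega)\big)=\min_{\mathcal Z}\underline\sigma\big(I+C(j\omega)A_m\cdots A_1\big).$$
This equality, part (a) and Theorem~\ref{thm:matrix} give both claims.

Fix $k$ and drop it from the notation. Call $(\omega,A)$ \emph{strict} if $\|A\|<\gamma(\omega)$ and $\W(A)$ lies in the interior of $\Sigma(\alpha(\omega),\beta(\omega))$. Strict pairs form an open subset of $[0,\infty]\times\CC^{n\times n}$ that is convex in $A$. Any $A\in\F_n(\omega)$ becomes strict when moved slightly toward $h(j\omega)I$. Thus the tuples with $0<\omega<\infty$ and all pairs strict are dense in $\mathcal Z$. It remains to approximate one strict pair $(\omega_0,A)$ with $0<\omega_0<\infty$.

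Put $\Delta=A-h(j\omega_0)I$. By compactness, there is $\eta\in(0,\omega_0)$ with the following property. The pair $(\omega,h(j\omega)I+\lambda\Delta+E)$ is strict whenever $\|E\|\leq\eta$ and either $\lambda=0$, or $\lambda\in[0,1]$ and $|\omega-\omega_0|\leq\eta$.

Let $\epsilon>0$ satisfy $2\epsilon\|\Delta\|\leq\eta$. There is a polynomial $p$ with $p(0)=0$ and $p(1)=1$ that maps $\DD(\frac12,\frac12)$ into the $\epsilon$-neighborhood of $[0,1]$. To obtain it, approximate $z^{1/N}$, for large $N$, uniformly on that disk, and correct the two values by a small affine term. For $\sigma>0$ define
$$f(s)=p\Big(\frac{\sigma}{s-j\omega_0+\sigma}\Big),\qquad Q(s)=h(s)I+f(s)\Delta+\overline{f(\bar s)}\,\overline\Delta.$$
Then $Q\in\RH^{n\times n}$, $f(j\omega_0)=1$, and $f(j\omega)$ is always within $\epsilon$ of $[0,1]$. For small $\sigma$, we also have $|f(j\omega)|\leq\epsilon$ whenever $|\omega-\omega_0|\geq\eta$, in particular for all $\omega\leq0$. Hence $(\omega,Q(j\omega))$ is strict for every $\omega\in[0,\infty]$, and $\|Q(j\omega_0)-A\|\leq\epsilon\|\Delta\|$. Since $\epsilon$ can be arbitrarily small, density follows.
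\end{proof}

\section{The Trade-off between Gain and Phase}\label{sec:trade}
Now let $C=I$ and $m\geq2$, so that every component is described by its bounds. By scaling, the invertibility of all matrices $I+A_m\cdots A_1$ depends on the gain bounds only through their product. By monotonicity and compactness, it holds exactly when
$$\gamma_1\cdots\gamma_m<\Gamma$$
for some $\Gamma\in[1,\infty]$, which we call the \emph{gain allowance} of the phase bounds. By Lemma~\ref{lem:plane}, it is the same for all $n\geq2$. Shift one phase bound by a multiple of $2\pi$ so that $|\sum(\alpha_k+\beta_k)|\leq2\pi$, and define the \emph{loop phase}
$$\theta:=\max\Big\{\sum\beta_k,\,-\sum\alpha_k\Big\}.$$

\begin{theorem}[Gain Allowance]\label{thm:allow}
Let $n\geq2$.
\begin{itemize}
\item[(a)] If $\theta\geq\pi$, then $\Gamma=1$. If $\theta<\pi$ and $m=2$, then $\Gamma=\infty$.
\item[(b)] Let $\theta<\pi$ and $m\geq3$, and let all spreads equal $\ell$. Then $\Gamma=r^{-m}$, where
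$$r=\min_{0\leq t\leq1}\Big(c\,\nu(t)+\sqrt{c^2\nu(t)^2+t^2}\Big),\qquad c=\cos\frac\pi m,$$
and $\nu$ is given by \eqref{eq:nu} with $(\alpha,\beta)=(\theta/m-\ell,\theta/m)$.
\item[(c)] If $\theta<\pi$ and $m\geq3$, then for arbitrary spreads
\begin{equation}\label{eq:secant}
1<\Gamma\leq\left(\frac{\cos(\theta/m)}{\cos(\pi/m)}\right)^m.
\end{equation}
The upper bound is attained if $\beta_k-\alpha_k\leq\theta/m$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) If $\theta\geq\pi$, there are unimodular scalars within the phase bounds whose product is $-1$. So $\Gamma=1$. Now let $m=2$ and $\theta<\pi$, and suppose $y=A_1u$ and $A_2y=-u$. Then $(u^*A_1u)(y^*A_2y)=-|u^*y|^2$. As $\theta<\pi$, this forces $u^*y=0$, so both factors vanish. One of the two spreads is below $\pi$. By \eqref{eq:dec}, $A_1u=0$ or $A_2y=0$, and in either case $u=0$.

In the rest of the proof we take $\gamma_k=1$. By complex conjugation we may assume $\theta=\sum\beta_k$. Multiplying the $A_k$ by unimodular constants with product one, we may also assume $\beta_k=\beta:=\theta/m$ for all $k$.

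(b) All fans now equal $\F_n(1,\alpha,\beta)$, with $|\alpha|\leq\beta<\pi/m$. We must show that $r$ is the largest $\rho>0$ for which $-\rho^m$ is an eigenvalue of some product. Given such a $\rho$, take nonzero vectors with $A_kx_{k-1}=\rho x_k$ and $x_m=-x_0$. By \eqref{eq:sharp},
$$\rho^2\|x_k\|^2\leq t^2\|x_{k-1}\|^2+2\nu(t)\rho\Re x_{k-1}^*x_k.$$
The map $(x_0,\dots,x_{m-1})\mapsto(x_1,\dots,x_{m-1},-x_0)$ is unitary, and its $m$th power is $-I$. Hence $\sum_{k=1}^m\Re x_{k-1}^*x_k\leq c\sum_{k=1}^m\|x_k\|^2$. Summing over $k$ gives $\rho^2\leq t^2+2c\nu(t)\rho$ for all $t$, so $\rho\leq r$.

Conversely, $r>0$, and $r^2\leq t^2+2c\nu(t)r$ for all $t$. By Theorem~\ref{thm:radius},
\begin{equation}\label{eq:supp}
r^2-2wcr\leq R(w)^2-w^2\quad\text{for all }w\geq0.
\end{equation}
The set
$$\mathcal Q=\{(\Re u^*Au,\|Au\|^2):~\|u\|=1,~A\in\F_2(1,\alpha,\beta)\}$$
is compact and contains $(0,0)$. It is convex, being a linear image of a section of $\K^1$. If it missed the quadrant $\{(\xi,\eta):\xi\leq cr,\,\eta\geq r^2\}$, there would be $a,b\geq0$ with $\max_{\mathcal Q}(b\eta-a\xi)<br^2-acr$. The point $(0,0)$ excludes $b=0$, while \eqref{eq:mu} and \eqref{eq:supp} exclude $b>0$.

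So $\mathcal Q$ contains a point $(\xi,\rho^2)$ with $r\leq\rho\leq1$ and $\xi\leq c\rho$. It also contains $(\rho\cos\beta,\rho^2)$, and $\cos\beta>c$. By convexity it contains $(c\rho,\rho^2)$. Take a corresponding pair $A,u$, and choose a $2\times2$ unitary $S$ with $\det S=1$ and $Au=\rho Su$. Since $S+S^*=(\tr S)I$, we get $\tr S=2c$. The eigenvalues of $S$ are thus $e^{\pm j\pi/m}$, and $S^m=-I$. The matrices $A_k=S^{k-1}AS^{1-k}$ lie in the fan and satisfy $A_m\cdots A_1u=-\rho^mu$, as required.

(c) If $0\leq\ell\leq\theta/m$ in (b), then $\alpha\geq0$ and $2c\nu(t)=(1-t^2)r_0$, where $r_0=c/\cos\beta<1$. As $r_0^2\leq t^2+(1-t^2)r_0^2$, with equality at $t=0$, we obtain $r=r_0$. Enlarging the fans cannot increase $\Gamma$. Comparison with $\ell=0$ gives the upper bound in \eqref{eq:secant}, and comparison with $\ell=\theta/m$ gives the case of equality.

Finally, suppose $\Gamma=1$. Then there are unit vectors with $x_k=A_kx_{k-1}$ and $x_m=-x_0$. Let $\phi_k=(\alpha_k+\beta_k)/2$ and $\delta_k=(\beta_k-\alpha_k)/2$. Since $\theta<\pi$, we have $\delta_k\leq\pi/2$. We claim that
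$$\Re(e^{-j\phi_k}x_{k-1}^*x_k)\geq\cos\delta_k.$$
For $\delta_k=\pi/2$ this is the phase bound itself. Otherwise, apply \eqref{eq:sharp} to $e^{-j\phi_k}A_k$, for which $\kappa(t)=(1-t)^2\sin\delta_k$. The left side is then at least $(1-t^2)/(2\nu(t))$, which tends to $\cos\delta_k$ as $t\to1$. The triangle inequality for angles now gives $\pi-|\sum\phi_k|\leq\sum\delta_k$. This says $\theta\geq\pi$, a contradiction.
\end{proof}

For $\theta=0$, the bound \eqref{eq:secant} is the constant $\sec^m(\pi/m)$ of the secant condition \cite{Sontag}. For zero spreads, it agrees with the known range of traces of products of rank-one projections \cite{Pratapsi,Xu}.

\begin{corollary}\label{cor:loop}
Let $n,m\geq2$ and $P_1,\dots,P_m\in\RH^{n\times n}$. For each $\omega\in[0,\infty]$, take any phase bounds with $\W(P_k(j\omega))\subset\Sigma(\alpha_k(\omega),\beta_k(\omega))$, and let $\Gamma(\omega)$ be their gain allowance. Then $(P_m\cdots P_1)\cls I$ is stable if
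$$\prod_{k=1}^m\bar\sigma(P_k(j\omega))<\Gamma(\omega)\quad\text{for all }\omega\in[0,\infty].$$
\end{corollary}
\begin{proof}
Choose $\gamma_k(\omega)>\bar\sigma(P_k(j\omega))$ with product below $\Gamma(\omega)$. Then apply Theorems~\ref{thm:matrix}(a) and~\ref{thm:system}(a).
\end{proof}

For $m=2$, the allowance is $\infty$ where the small phase condition holds and $1$ elsewhere. The corollary thus contains Theorems~1 and~2 of \cite{ZCQ} for stable systems.

\begin{example}
Let $m=3$. If all three components have phases in $[-\pi/4,0]$, then $\theta=3\pi/4$, and Theorem~\ref{thm:allow}(c) gives $\Gamma=2\sqrt2$. If instead the phases lie in $[-\delta,\delta]$ with $\delta<\pi/3$, then part (b) applies with
$$\nu(t)=\frac{(1-t)\,|1+te^{2j\delta}|}{2\cos^2\delta}.$$
The table compares the exact allowance, rounded, with the better of two earlier guarantees. One is the small gain theorem. The other is the secant condition combined with \cite[Lemma~8]{Liang}.
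\begin{center}
\begin{tabular}{l|cccc}
$\delta$&$0$&$\pi/6$&$\pi/4$&$\pi/3$\\\hline
$\max\{1,8\cos^6\delta\}$&$8$&$3.38$&$1$&$1$\\
$\Gamma$&$8$&$3.69$&$1.72$&$1$
\end{tabular}
\end{center}
\end{example}

\section{Sensitivity under the Small Phase Condition}\label{sec:sens}
For two scalar components with $\theta<\pi$, the sensitivity is bounded independently of the gain. In the MIMO case the gain allowance is still infinite, but the sensitivity is no longer uniformly bounded. For $-\pi/2<\alpha\leq\beta<\pi/2$, put
$$L(\alpha,\beta):=\sec(\min\{\alpha,0\})\,\sec(\max\{\beta,0\}).$$

\begin{theorem}[Square Root Law]\label{thm:sens}
Let $n\geq2$, $m=2$ and $\theta<\pi$, and let both spreads be below $\pi$. Let $M_S$ be the maximum of $\|(I+A_2A_1)^{-1}\|$ over $A_k\in\F_n^k$. There exists $\chi$ such that $[\alpha_1+\chi,\beta_1+\chi]$ and $[\alpha_2-\chi,\beta_2-\chi]$ lie in $(-\pi/2,\pi/2)$. For each such $\chi$,
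\begin{equation}\label{eq:up}
M_S\leq\sqrt{1+g/4},\qquad g:=\gamma_1\gamma_2\,L(\alpha_1+\chi,\beta_1+\chi)\,L(\alpha_2-\chi,\beta_2-\chi).
\end{equation}
If $\gamma_1\gamma_2\geq1$, then also
\begin{equation}\label{eq:low}
M_S\geq\sqrt{1+\frac{\gamma_1\gamma_2}{4\cos^2(\theta/2)}},
\end{equation}
with equality when both spreads are at most $\theta/2$.
\end{theorem}
\begin{proof}
The intervals $(-\pi/2-\alpha_1,\pi/2-\beta_1)$ and $(\beta_2-\pi/2,\alpha_2+\pi/2)$ are nonempty, and they overlap because $\theta<\pi$. So $\chi$ exists. Replacing $(A_1,A_2)$ by $(e^{j\chi}A_1,e^{-j\chi}A_2)$, we may take $\chi=0$.

Under \eqref{eq:normal} we have $L(\alpha,\beta)=2\nu(0)$. Theorem~\ref{thm:radius} therefore gives $R_k(w_k)=w_k$ for $w_k=\gamma_kL(\alpha_k,\beta_k)/2$. Since $\cos a\cos b\leq\cos^2((a+b)/2)$, each point $z=\rho e^{j\vartheta}$ of the product of these two disks satisfies $\rho\leq g\cos^2(\vartheta/2)$. Hence
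$$|1+z|^2=(1-\rho)^2+4\rho\cos^2(\vartheta/2)\geq(1-\rho)^2+\frac{4\rho^2}{g}\geq\frac4{g+4}.$$
Theorem~\ref{thm:matrix}(b) yields \eqref{eq:up}.

For \eqref{eq:low}, conjugate, rotate and scale so that $\beta_1=\beta_2=\beta:=\theta/2$ and $\gamma_1=\gamma_2$. Put $g_0=\gamma_1\gamma_2/\cos^2\beta$ and $c=(g_0+4)^{-1/2}$. Then $c\leq\cos\beta$, because $\gamma_1\gamma_2\geq1$. Choose unit vectors $b,u\in\CC^2$ with $|b^*u|=c/\cos\beta$, and let $A_1=\gamma_1e^{j\beta}bb^*$. We have $\|A_1u\|=\sqrt{g_0}\,c$ and $\Re u^*A_1u=\sqrt{g_0}\,c^2$. Thus $A_1u=\sqrt{g_0}\,c\,Su$ for a unitary $S$ with $\det S=1$ and $\tr S=2c$. With $A_2=SA_1S^*$, we get $A_2A_1u=g_0c^2S^2u$ and $\Re u^*S^2u=2c^2-1$. Therefore
$$\|(I+A_2A_1)u\|^2=(1-g_0c^2)^2+4g_0c^4=\frac4{g_0+4},$$
which proves \eqref{eq:low}. If both spreads are at most $\theta/2$, then $\alpha_1,\alpha_2\geq0$ in this normalization. The choice $\chi=0$ then gives $g=g_0$, and the two bounds coincide.
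\end{proof}

Inequality \eqref{eq:up} concerns one frequency at a time. It therefore also applies to the semi-stable loops of \cite[Theorem~1]{ZCQ}, at every frequency of the small phase band that is not a pole and at which both spreads are below $\pi$. By \eqref{eq:low}, no bound based only on the gain and phase bounds can grow more slowly than the square root of the loop gain.

\begin{thebibliography}{99}
\bibitem{Wang} D. Wang, W. Chen, S. Z. Khong, and L. Qiu, ``On the phases of a complex matrix,'' \emph{Linear Algebra Appl.}, vol. 593, 2020.
\bibitem{Chen} W. Chen, D. Wang, S. Z. Khong, and L. Qiu, ``A phase theory of MIMO LTI systems,'' arXiv:2105.03630.
\bibitem{ZCQ} D. Zhao, W. Chen, and L. Qiu, ``When small gain meets small phase,'' arXiv:2201.06041.
\bibitem{Tits} A. L. Tits, V. Balakrishnan, and L. Lee, ``Robustness under bounded uncertainty with phase information,'' \emph{IEEE Trans. Automat. Control}, vol. 44, 1999.
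\bibitem{Liang} J. Liang, D. Zhao, and L. Qiu, ``Feedback stability under mixed gain and phase uncertainty,'' arXiv:2404.05609.
\bibitem{Phantom} D. Zhang, X. Yang, A. Ringh, and L. Qiu, ``The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems,'' arXiv:2507.19918.
\bibitem{Ponomarev} A. Ponomarev, ``Compositional small-gain and small-phase stability analysis,'' arXiv:2606.14745.
\bibitem{Cyclic} C. Chen, W. Chen, D. Zhao, J. Chen, and L. Qiu, ``A cyclic small phase theorem,'' arXiv:2312.00956.
\bibitem{Yang} X. Yang, W. Chen, and L. Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591.
\bibitem{Ryu} E. K. Ryu, R. Hannah, and W. Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol. 194, 2022.
\bibitem{Chaffey} T. Chaffey, F. Forni, and R. Sepulchre, ``Graphical nonlinear system analysis,'' arXiv:2107.11272.
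\bibitem{Sontag} E. D. Sontag, ``Passivity gains and the `secant condition' for stability,'' \emph{Systems Control Lett.}, vol. 55, 2006.
\bibitem{KhongKao} S. Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600.
\bibitem{Pratapsi} S. S. Pratapsi, J. Gouveia, L. Novo, and E. F. Galv\~ao, ``An elementary characterization of Bargmann invariants,'' arXiv:2506.17132.
\bibitem{Xu} J. Xu, ``Numerical ranges of Bargmann invariants,'' arXiv:2506.13266.
\end{thebibliography}
\end{document}
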